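# The Sample Complexity of Unsupervised Common Spatial Patterns for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kurtosis maximization is known to recover common spatial pattern (CSP) filters from the distribution of unlabeled data. We determine how much data any unsupervised method needs to estimate the dominant filter to a given small error. The model has two equiprobable zero-mean Gaussian classes, observed in trials of conditionally independent samples, with bounded variance ratios and a fixed relative gap below the dominant ratio. For every such spectrum, every trial length and every dimension $p\ge4$, our lower and upper bounds agree up to constant factors. The estimator attaining the bound is tuned to the spectrum and uses exhaustive search. In the large-sample limit, the squared error of kurtosis maximization can be improved by a factor of the order of the dimension times the trial length, and by no more. For some power-law spectra and over a range of sample sizes, the optimal error falls faster than the parametric rate or drops abruptly.**

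***Index Terms*—Common spatial patterns, kurtosis, minimax lower bounds, unsupervised learning.**

## I. Introduction

The common spatial pattern (CSP) method finds spatial filters whose output power differs as much as possible between two classes. It is a standard step in brain-computer interfaces and is normally trained on labeled trials [2]. Martín-Clemente, Olias, Cruces and Zarzoso [1] showed that the labels can be dispensed with: for zero-mean Gaussian classes, and for elliptical classes with a common generator, the local maximizers of the kurtosis are CSP filters. Their theorem concerns exact moments. It leaves open how much data the missing labels cost, and whether another criterion could do better.

This paper answers both questions for equiprobable Gaussian classes, up to constant factors, when the variance ratios are bounded and the dominant one is separated from the rest. The answer depends on the whole spectrum. Weak spatial patterns carry information about the hidden labels and so help to estimate the strongest one, but only to the extent that they can themselves be learned. Our main result is a lower bound that captures this feedback. A matching estimator shows that it is tight.

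The closest earlier results concern classes that differ in their means. Radojičić, Nordhausen and Virta [3] compared the asymptotic variances of kurtosis-based and supervised discriminant analysis. Wu and Zhou [4] and Ndaoud [5] obtained optimal estimation and clustering rates for symmetric location mixtures. Lyu and Xia [6] found, up to a logarithmic factor, the Frobenius minimax rate when the mean is a low-rank matrix with comparable singular values and the noise covariance is known. Related work covers kernel clustering by covariance [7] and minimax rates for independent component analysis [8]. In our problem both covariances are unknown, the target is a single filter, and the spectrum may span any number of scales. We know of no earlier matching bounds for it.

Section II sets up the model and Section III states the main theorem. Section IV compares the optimum with kurtosis maximization, Section V works out examples, and Section VI concludes. The proofs are in the Appendices.

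## II. Common Spatial Patterns From Unlabeled Trials

We observe $n\ge1$ independent trials. Trial $i$ has a hidden label $z_i=\pm1$, both values being equally likely. Given $z_i$, it consists of $T$ independent samples in $\mathbb R^p$,

$$x_{it}\sim\mathcal N\big(0,\ \Sigma^{1/2}(I+z_i\Delta)\Sigma^{1/2}\big),\qquad t=1,\dots,T.\tag{1}$$

Any two positive definite covariance matrices can be written in this way, with $\Sigma$ their average and $\Delta$ symmetric. The total number of samples is $N=nT$. The case $T=1$ is the Gaussian mixture analyzed in [1] with equal priors. The experiments in [1] use trials with $T=500$.

The eigenvalues of $\Delta$ are $\delta_j=(R_j-1)/(R_j+1)$, where $R_j$ are the variance ratios of the CSP filters. We order them by decreasing absolute value and name the classes so that $\delta_1>0$. Throughout, for a fixed $\gamma\in(0,1)$, we assume

$$p\ge4,\qquad \delta_1\le1-\gamma,\qquad \delta_j\le(1-\gamma)\delta_1\quad(j\ge2).\tag{2}$$

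The last condition is one-sided, so $\delta_2=-\delta_1$ is allowed. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. The symbol $\asymp$ means equality up to such factors.

The dominant filter is $a_1=\Sigma^{-1/2}u$, where $u$ is a unit eigenvector of $\Delta$ for $\delta_1$. We measure the error of a filter $a$ by

$$\ell(a)=\sqrt{1-\operatorname{corr}^2(a^\top x,\ a_1^\top x)},$$

which is the sine of the angle between $\Sigma^{1/2}a$ and $u$.

Unlabeled data cannot tell which class is which. An estimator may therefore return two filters, one for each end of the spectrum. It is *$\varepsilon$-accurate* if one of them has $\ell\le\varepsilon$. For a given spectrum, let $n_{\rm uns}(\varepsilon)$ be the least $n$ for which some estimator is $\varepsilon$-accurate with probability at least $3/4$, for every $\Sigma$ and every $\Delta$ with that spectrum. Define $n_{\rm sup}(\varepsilon)$ likewise for estimators that see the labels.

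## III. The Cost of Missing Labels

Write $\theta_k=\sum_{j\le k}\delta_j^2$ and $\theta=\theta_p$. For $m>0$, define the nondecreasing function

$$\Psi(m)=\frac{(\operatorname{tr}\Delta)^2}{p}+\sum_{j:\ \delta_j^2\ge p/m}\delta_j^2+\min\Big\{\theta,\ \frac{m\theta^2}{p^2}\Big\},\tag{3}$$

and set

$$N_*(m_0)=\inf_{m\ge m_0}\ m\Big(1+\frac1{T\,\Psi(m)}\Big),\qquad m_\varepsilon=\frac{p}{\delta_1^2\varepsilon^2}.\tag{4}$$

***Theorem 1:*** *Under (1) and (2), there is $\varepsilon_0>0$, depending only on $\gamma$, such that for all $T\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$n_{\rm sup}(\varepsilon)\asymp1+\frac{m_\varepsilon}{T},\qquad n_{\rm uns}(\varepsilon)\asymp1+\frac{N_*(m_\varepsilon)}{T}.$$

*The lower bounds hold even when $\Sigma$ is known.*

The supervised rate is the familiar one and is included for comparison. The theorem says that about $N_*(m)$ unlabeled samples are needed, and suffice, to replace $m$ labeled ones. The lower bound also applies to any family of elliptical models that contains the Gaussian one.

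The formula has the following interpretation. The quantity $\Psi(m)$ is the part of the class separation $\theta$ that can be exploited after $m$ labeled samples. Its three terms correspond to:

- a difference in total power, which needs no learning;
- the patterns strong enough to be estimated individually;
- the collective effect of patterns too weak for that.

A trial then reveals its label with squared correlation about $T\Psi/(1+T\Psi)$. Hence $N$ unlabeled samples are worth about $NT\Psi(m)/(1+T\Psi(m))$ labeled ones, and (4) asks that this number be at least $m$. The infimum appears because it can be cheaper to reach a higher accuracy than the one requested.

A lower bound that reveals the other patterns to the estimator would put $\theta$ in place of $\Psi(m)$ and miss this effect. Appendix A instead averages over those patterns and bounds the Fisher information that remains about $u$. The key is that every sample can be reflected across $u^\perp$ without changing the likelihood. This reduces the Fisher information to an overlap between two posterior draws, which an exponential moment controls.

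## IV. Comparison With Kurtosis Maximization

Let $y_1,\dots,y_p$ be the outputs of the CSP filters, scaled to unit variance, and let $\kappa_1=\mathrm Ey_1^4=3(1+\delta_1^2)$. The next result is the counterpart for CSP of the calculation in [3].

***Proposition 1:*** *Fix $T$ and a model satisfying (1) and (2), and let $n\to\infty$. With probability tending to one, the sample kurtosis of the $N$ pooled samples has a unique locally maximizing direction $\hat a$ near $a_1$. Moreover, $N\ell(\hat a)^2$ converges in law to $\sum_{j\ge2}v_j\xi_j^2$, where the $\xi_j$ are independent standard Gaussian variables and*

$$v_j=\frac{\mathrm E\{(y_1^3-\kappa_1y_1)^2y_j^2\}}{9\,\delta_1^2(\delta_1-\delta_j)^2}\asymp\frac1{\delta_1^4}.$$

Thus the squared error of kurtosis maximization is of order $p/(N\delta_1^4)$, whatever the trial length and the rest of the spectrum.

For large $m$ we have $2\theta\le\Psi(m)\le3\theta$. By Theorem 1, the optimal squared error in the same limit is of order $p(1+1/(T\theta))/(N\delta_1^2)$. The ratio of the two errors is of order

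$$\min\Big\{\frac1{\delta_1^2},\ T\sum_{j=1}^p\frac{\delta_j^2}{\delta_1^2}\Big\}.\tag{5}$$

Kurtosis maximization is therefore asymptotically rate-optimal when the dominant contrast is strong. It is also rate-optimal when trials have bounded length and a bounded number of patterns carry the separation. At the other extreme, (5) is of order $pT$ when all $|\delta_j|$ are comparable and $pT\delta_1^2\le1$. It never exceeds $pT$.

## V. Illustrative Spectra

### A. Labels at No Cost

If $T\Psi(m_\varepsilon)\ge1$, then $N_*(m_\varepsilon)\le2m_\varepsilon$, and labels save only a constant factor. Since $\Psi(m_\varepsilon)\ge\delta_1^2$, this holds for every spectrum once $T\ge1/\delta_1^2$.

### B. Power-Law Spectra

The feedback is most visible when the classes overlap strongly.

***Corollary 1:*** *Let $p\ge4$ and $\delta_j=(-1)^{j-1}\delta_1j^{-b}$, with $b>0$, $b\ne1/2$, $\delta_1\le1/2$ and $T\theta\le1$. For $p^{-b}\le\varepsilon\le\varepsilon_0$, with constants and $\varepsilon_0$ depending only on $b$,*

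$$n_{\rm uns}(\varepsilon)\asymp\frac{p}{T^2\delta_1^4}\times\begin{cases}\varepsilon^{-2},&b>1/2,\\ \varepsilon^{-(4-1/b)},&1/4<b<1/2,\\ p^{4b-1},&b\le1/4.\end{cases}$$

For $b>1/2$, the error falls at the usual rate $n^{-1/2}$. For $1/4<b<1/2$, it falls like $n^{-b/(4b-1)}$ over the stated range, for example like $1/n$ when $b=1/3$. The reason is that each newly learned pattern improves the inferred labels. For $b\le1/4$, the cost does not depend on $\varepsilon$. Multiplying the number of trials by a constant then takes the optimal error from above $\varepsilon_0$ to $p^{-b}$.

## VI. Conclusions

Under (1) and (2), formula (4) gives the cost of performing CSP without labels, and (5) gives the large-sample room for improving on kurtosis maximization. Our estimator knows the spectrum and may take exponential time. Adaptive and computationally efficient methods, unequal priors and temporally correlated samples remain to be studied.

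## Appendix A: Proof of the Lower Bounds

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|$ is the operator norm, and $A^\circ$ is the traceless part of $A$. We first bound an integral over the orthogonal group. The comparison with a Gaussian matrix through its polar decomposition is a device of Marcus and Pisier [9].

***Lemma 1:*** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $d\ge2$, and let $B,B'$ be independent Haar orthogonal conjugates of $\operatorname{diag}(b_1,\dots,b_d)$. If $t>0$ and $|s|t\le c_0d$, then*

$$\log\mathrm Ee^{s\langle B,B'\rangle}\le\frac{|s|}d\Big(\sum_jb_j\Big)^2+5|s|\sum_{b_j^2\ge t}b_j^2+\frac{Cs^2}{d^2}\Big(\sum_{b_j^2<t}b_j^2\Big)^2.$$

*Proof:* Split $B=H+L$, where $H$ carries the eigenvalues with $b_j^2\ge t$, and split $B'$ likewise. Then

$$\langle B,B'\rangle=(\operatorname{tr}B)^2/d+\langle H^\circ+L^\circ,H'^\circ+L'^\circ\rangle.$$

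We have $|\langle H^\circ,H'^\circ\rangle|\le\|H\|_F^2$. Since $\|L'^\circ\|\le2\sqrt t$,

$$|\langle H^\circ,L'^\circ\rangle|=|\langle H,L'^\circ\rangle|\le2\sqrt t\sum_{b_j^2\ge t}|b_j|\le2\|H\|_F^2,$$

and the other cross term obeys the same bound.

The remaining term has the law of $\operatorname{tr}(\Lambda U\Lambda U^\top)$, where $U$ is Haar and $\Lambda=\operatorname{diag}(l_j)$ holds the eigenvalues of $L^\circ$. Write a standard Gaussian $d\times d$ matrix as $G=UP$, with $P=(G^\top G)^{1/2}$ independent of $U$. By orthogonal invariance, there is a scalar $\kappa$ such that $\mathrm E\{PMP\}=\kappa M$ for all traceless symmetric $M$. An off-diagonal and a diagonal choice of $M$ give

$$\kappa=\mathrm E\{P_{11}P_{22}+P_{12}^2\}>0,\qquad\kappa=\mathrm EP_{11}^2-\mathrm EP_{12}^2.$$

From $\mathrm E\operatorname{tr}P^2=d^2$ we get $\mathrm EP_{12}^2\le2$. From $\mathrm E\operatorname{tr}P^4\le3d^3$ and Hölder's inequality we get $\mathrm EP_{11}\ge\sqrt{d/3}$. Hence $\kappa\ge cd$ for all $d\ge2$. Jensen's inequality conditional on $U$, together with $\sum l_j=0$, yields

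$$\mathrm Ee^{s\operatorname{tr}(\Lambda U\Lambda U^\top)}\le\mathrm E\exp\Big(\frac s\kappa\sum_{i,j}l_il_j(G_{ij}^2-1)\Big)\le\exp\Big(\frac{2s^2\|\Lambda\|_F^4}{\kappa^2}\Big).$$

The last step holds because $|sl_il_j|/\kappa\le4|s|t/\kappa\le1/4$ for small $c_0$. ∎

Take $\Sigma=I$, draw $u$ uniformly from the unit sphere, and let $\Delta=\delta_1uu^\top+B$. Here $B$ is a Haar conjugate of $\operatorname{diag}(\delta_2,\dots,\delta_p)$ on $u^\perp$. Let $f(X|u)$ be the density of the data $X$ after averaging over $B$ and the labels. With $\nabla$ the gradient in $u$ on the sphere, put

$$J=\mathrm E\|\nabla\log f(X|u)\|^2.$$

***Lemma 2:*** *Every estimated filter $\hat a$ satisfies $\mathrm P\{\ell(\hat a)\le\varepsilon\}\le C\varepsilon^2(1+J/p^2)$.*

*Proof:* We use a weighted version of the van Trees argument on the sphere. See [10] for related bounds on groups and [11] for the unweighted vector field.

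Normalize $\hat a$ and put $h=\hat a^\top u$, $r^2=1-h^2=\ell(\hat a)^2$, $\varphi=1/(r^2+\varepsilon^2)$ and $V=\varphi h\nabla h$. Since $\|\nabla h\|^2=r^2$ and $\operatorname{div}\nabla h=-(p-1)h$, we have $\|V\|^2\le\varphi$ and

$$\operatorname{div}V=\varphi\big(r^2-(p-1)h^2\big)+2\varphi^2h^2r^2\le(p-2)-(p-3)\varphi.$$

The divergence theorem gives $\mathrm E\operatorname{div}V=-\mathrm E\langle V,\nabla\log f\rangle\ge-\sqrt{J\,\mathrm E\varphi}$. As $p\ge4$, it follows that $\mathrm E\varphi\le C(1+J/p^2)$. Finally, $\mathrm P\{r\le\varepsilon\}\le2\varepsilon^2\mathrm E\varphi$. ∎

***Lemma 3:*** *We always have $J\le Cp\delta_1^2N$. Moreover, there is $\nu>0$, depending only on $\gamma$, such that*

$$m_0\ge p/\delta_1^2\ \text{ and }\ N\le\nu N_*(m_0)\quad\Longrightarrow\quad J\le Cp\,\delta_1^2m_0.$$

*Proof:* By symmetry we may fix $u$. Write $\omega=(z,\Delta)$ for the remaining hidden variables.

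*Step 1: Reflection.* Put $S_i=I+z_i\Delta$, $\sigma_i=1+z_i\delta_1$, $y_{it}=u^\top x_{it}$ and

$$G_i=S_i^{-1}-\sigma_i^{-1}I=z_i\sigma_i^{-1}S_i^{-1}(\delta_1I-\Delta).$$

Then $G_iu=0$ and $\|G_i\|\le C\delta_1$. For $w\perp u$, conjugate $\Delta$ by $\exp(s(wu^\top-uw^\top))$ and differentiate the likelihood at $s=0$. This gives

$$\nabla\log f(X|u)=\sum_{i,t}y_{it}\,\mathrm E\{G_i|X,u\}\,x_{it}.\tag{6}$$

Reflecting one sample across $u^\perp$ leaves the likelihood of every $\omega$ unchanged. It therefore preserves both the law of $X$ and the posterior. It changes the sign of one term of (6) and fixes the others, so the terms are orthogonal.

Let $\omega'$ be a fresh draw from the posterior given $(X,u)$. Then $\omega$ and $\omega'$ are conditionally independent with the same law, and

$$J=p\delta_1^2\sum_{i,t}\mathrm Eg_{it},\qquad g_{it}=\frac{y_{it}^2\,(G_ix_{it})^\top(G_i'x_{it})}{p\delta_1^2}.$$

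We have $|g_{it}|\le Cw_{it}$, where $w_{it}=y_{it}^2\|x_{it}\|^2/p$. Also, $\mathrm Ew_{it}^2\le C$ under any centered Gaussian law with covariance of norm at most $C$. This proves the first claim, and the second when $N\le m_0$.

Assume from now on that $\rho:=m_0/N<1$, and set $\Gamma=\sum_{i,t}g_{it}\mathbf 1\{w_{it}\le1/\rho\}$. The truncation changes the mean of each term by at most $C\rho$. It thus suffices to show that

$$\mathrm E\Gamma\le CN\rho.\tag{7}$$

*Step 2: Consequences of the hypothesis.* Take $\nu\le1/2$. By (4),

$$T\Psi(m)\le2\nu m/N\qquad\text{for }m_0\le m\le N/(2\nu).\tag{8}$$

In particular $\delta_1^2\le\Psi(m_0)\le\rho/T$, so that

$$n\rho^2\ge m_0\delta_1^2\ge p,\qquad N\Psi(m_0)^2\le n\rho^2,\qquad N\theta^2/p\le n\rho^2.\tag{9}$$

The third bound follows from the second if $\theta\le\Psi(m_0)$. Otherwise (3) gives $m_0\theta^2/p^2\le\Psi(m_0)\le m_0/N$, and it follows from the first.

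*Step 3: Change of measure.* Controlling overlaps through second moments of likelihood ratios is an established method [12], [13]. We apply it to $\Gamma$.

Let $P_0$ be the law of $N$ independent standard Gaussian vectors. Let $\mathcal L_\omega$ be the likelihood ratio with respect to $P_0$, and let $Z$ be its average over the prior $\Pi$ of $\omega$. The triple $(\omega,X,\omega')$ has density $\mathcal L_\omega\mathcal L_{\omega'}/Z$ with respect to $\Pi\otimes P_0\otimes\Pi$. Moreover, $\mathrm E\log Z\ge0$, since it is a Kullback–Leibler divergence. With $\lambda=\rho/T$, Jensen's inequality gives

$$\lambda\,\mathrm E\Gamma\le\log\mathrm E\{Ze^{\lambda\Gamma}\}=\log\mathrm E_{\Pi\otimes\Pi}\mathrm E_{P_0}\{\mathcal L_\omega\mathcal L_{\omega'}e^{\lambda\Gamma}\}.\tag{10}$$

On the right, $\omega$ and $\omega'$ are independent. Fix them, and let $\bar z$, $\bar z'$ and $Q$ be the averages over $i$ of $z_i$, $z_i'$ and $z_iz_i'$. The measure $\mathcal L_\omega\mathcal L_{\omega'}\,dP_0$ has total mass

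$$\prod_i\det(I-z_iz_i'\Delta\Delta')^{-T/2}\le\exp\Big(\tfrac12NQ\langle\Delta,\Delta'\rangle+CN\langle\Delta^2,\Delta'^2\rangle\Big).$$

Here we expanded the logarithm and used $|\operatorname{tr}M^j|\le\|M\|^{j-2}\|M\|_F^2$ for $j\ge2$.

After normalization, this measure makes the samples independent centered Gaussian vectors with covariances $\Omega_i=(S_i^{-1}+S_i'^{-1}-I)^{-1}$. These satisfy $\|\Omega_i\|\le2/\gamma$ and have $u$ as an eigenvector. The mean of $g_{it}$ under the normalized measure is therefore $z_iz_i'\phi(z_i,z_i')$, where

$$\phi(z,z')=\frac{u^\top\Omega u}{\sigma\sigma'p\delta_1^2}\operatorname{tr}\big[(\delta_1I-\Delta)S^{-1}S'^{-1}(\delta_1I-\Delta')\Omega\big].$$

The same formula defines $\phi$ for real $z,z'\in[-1,1]$. Each differentiation in $z$ or $z'$ produces a factor of norm at most $C\delta_1$. Thus $|\phi|\le C$ and $|\partial_z\partial_{z'}\phi|\le C\delta_1^2$. On $\{\pm1\}^2$, write

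$$zz'\phi=\phi_0+\phi_1z+\phi_2z'+\phi_3zz'.$$

All four coefficients are bounded by $C$. The constant term is $\phi_0=\frac14\iint\partial_z\partial_{z'}\phi$, so $|\phi_0|\le C\delta_1^2\le C\rho$.

Each summand of $\lambda\Gamma$ is bounded by $C$ and has second moment at most $C\lambda^2$. The logarithm of its exponential moment is thus at most $\lambda z_iz_i'\phi+C\lambda\rho+C\lambda^2$. Since $\lambda N=n\rho$ and $\lambda\le\rho$, inequality (10) becomes

$$\lambda\,\mathrm E\Gamma\le Cn\rho^2+\log\mathrm E_{\Pi\otimes\Pi}\exp\Big(\tfrac12NQ\langle\Delta,\Delta'\rangle+CN\langle\Delta^2,\Delta'^2\rangle+Cn\rho\big(|\bar z|+|\bar z'|+|Q|\big)\Big).\tag{11}$$

*Step 4: The exponential moments.* By Hölder's inequality we may treat the five terms in the exponent separately, each multiplied by five. We show that each has log-moment at most $Cn\rho^2$.

Each of $\bar z,\bar z',Q$ is an average of $n$ independent signs. The last three terms therefore contribute at most $\log2+Cn\rho^2$ each, and $n\rho^2\ge p$ absorbs the constant.

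For the first term, note that $\langle\Delta,\Delta'\rangle=\delta_1^2+\langle B,B'\rangle$. Apply Lemma 1 with $d=p-1$ and $t=p/m$, using $\sum_{\delta_j^2<t}\delta_j^2\le\min\{\theta,pt\}$. This gives

$$\log\mathrm Ee^{s\langle\Delta,\Delta'\rangle}\le C|s|\Psi(m)\qquad\text{if }m\ge m_0\text{ and }|s|\le c_0m/2.$$

Condition on $Q$, and take $s=5NQ/2$ and $m=(5/c_0)N\max\{|Q|,\rho\}$. For small $\nu$, (8) applies, and the bound is at most $C\nu n\max\{Q^2,\rho^2\}\le n(Q^2+\rho^2)/4$. Since $\mathrm Ee^{nQ^2/4}\le\sqrt2$, this term is as required.

For the second term, apply Lemma 1 with $b_j=\delta_j^2$ for $j\ge2$, $s=CN$ and $t=c_0d/s\asymp p/N$. Every $j$ with $\delta_j^4\ge t$ satisfies $\delta_j^2\ge p/m_0$. Otherwise $m=p/\delta_j^2$ would lie in $[m_0,CN]$, and (8) would give

$$\delta_j^2\le\Psi(m)\le\frac{2\nu p}{N\delta_j^2},$$

which contradicts $\delta_j^4\ge t$ for small $\nu$. Consequently $\sum_{\delta_j^4\ge t}\delta_j^4\le\Psi(m_0)^2$. Also, $\sum_{\delta_j^4<t}\delta_j^4\le\sqrt t\,\theta$. The log-moment is therefore at most $CN(\delta_1^4+\Psi(m_0)^2+\theta^2/p)$, which is at most $Cn\rho^2$ by (9).

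We have shown that $\lambda\,\mathrm E\Gamma\le Cn\rho^2$, which is (7). ∎

To finish, take $m_0=\varepsilon_0^2m_\varepsilon\ge p/\delta_1^2$. Since $\Psi$ is nondecreasing, $N_*(m_0)\ge\varepsilon_0^2N_*(m_\varepsilon)$. Suppose that $N\le\nu\varepsilon_0^2N_*(m_\varepsilon)$. By Lemmas 2 and 3, each of the two returned filters has error at most $\varepsilon$ with probability at most $C(\varepsilon^2+\varepsilon_0^2)$. For small $\varepsilon_0$ this is below $1/4$, so the estimator cannot succeed with probability $3/4$ for every $\Delta$. Together with $n\ge1$, this proves the lower bound on $n_{\rm uns}$.

When the labels are observed, Lemma 2 and the bound $J\le Cp\delta_1^2N$ hold with the same proofs. They give the lower bound on $n_{\rm sup}$.

## Appendix B: Proof of the Upper Bounds

Choose $m\ge m_\varepsilon$ attaining the infimum in (4) within a factor of two. Write $\Psi=\Psi(m)\ge\delta_1^2$ and $\tau=\min\{\Psi,1/T\}$. We use $5n$ trials, where

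$$n\ge K\Big(1+\frac mT+\frac m{T^2\Psi}\Big).\tag{12}$$

The large constant $K$ is chosen last, and no other constant depends on it. With $N=nT$, (12) implies

$$N\ge Km,\qquad NT\tau\ge Km,\qquad nT\tau\ge K.\tag{13}$$

For the last bound when $\tau=\Psi$, use $m/T\ge m\Psi\ge1$.

The estimator whitens the data, finds a quadratic statistic correlated with the labels, and then uses it to estimate the filter. Each random bound below holds with probability at least $0.99$ for suitable constants, and fewer than 25 are used.

We rely on standard facts about nets, Bernstein's inequality, symmetrization, contraction and eigenvector perturbation [14], and on two more specific ones:

- Given $n\ge C\log(2M)$ independent observations, median-of-means estimates $M$ means simultaneously to within $C\sqrt{v\log(2M)/n}$, provided each variance is at most $v$ [15].
- The set $\mathcal A_k$ of symmetric $p\times p$ matrices with rank at most $k$ and unit Frobenius norm has a $1/4$-net of size at most $e^{Ckp}$ [16].

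### A. Whitening

The whitened data depend on $\Sigma$ only through a rotation, which affects none of the bounds. We may therefore analyze the procedure with $\Sigma=I$.

Let $\hat\Sigma$ be the sample covariance of the first $n$ trials and let $\bar z$ be their mean label. Then

$$\|\hat\Sigma-(I+\bar z\Delta)\|\le C\sqrt{p/N},\qquad\|\hat\Sigma^{-1}-I\|\le\zeta:=C\big(\sqrt{p/N}+1/\sqrt n\big).$$

Note that $\zeta\le C\min\{K^{-1/2},\sqrt{p/n}\}$. Multiply all remaining samples by $F=\hat\Sigma^{-1/2}$. Their class covariances become $F^2\pm D$, where $D=F\Delta F$. The singular values of $D$ are within a factor of two of those of $\Delta$.

It suffices to find a symmetric $\tilde D$ such that, for some $\lambda\ne0$,

$$\|\lambda\tilde D-D\|\le C\varepsilon\delta_1/\sqrt K.\tag{14}$$

Indeed, $F$ is within $C\sqrt{p/N}\le C\varepsilon/\sqrt K$ of $(I+\bar z\Delta)^{-1/2}$. Hence $\lambda\tilde D$ is within $C\varepsilon\delta_1/\sqrt K$ of $\Delta(I+\bar z\Delta)^{-1}$. The latter has top eigenvector $u$ and, by (2), an eigengap of at least $c\delta_1$. By the Davis–Kahan theorem, multiplying the two extreme eigenvectors of $\tilde D$ by $F$ gives an $\varepsilon$-accurate pair for large $K$.

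With labels, the difference of the class sample covariances satisfies (14) as soon as $n\ge K(1+m_\varepsilon/T)$. This proves the bound on $n_{\rm sup}$.

Without labels, group the remaining trials into two batches of $n$ pairs. For each pair, let $Y$ be $\sqrt T$ times the difference of the two sample covariances. Then

$$Y=\sqrt T\chi D+W,$$

where $\chi\in\{0,\pm2\}$ is the difference of the labels and $W$ is centered given the labels. For symmetric $A,B$ of unit Frobenius norm, Gaussian moment formulas give $\mathrm E\langle A,W\rangle^4\le C$ given the labels, and

$$\mathrm E\{\langle A,Y\rangle\langle B,Y\rangle\}=2T\langle A,D\rangle\langle B,D\rangle+4\operatorname{tr}(ADBD)+4\langle A,B\rangle+O(\zeta).\tag{15}$$

For fixed labels and weights $s_i$, Bernstein's inequality on a net of the sphere gives

$$\mathrm E\Big\|\sum_is_iW_i\Big\|\le C\big(\|s\|_2\sqrt p+\|s\|_\infty\,p/\sqrt T\big).\tag{16}$$

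Symmetrization, contraction, the bound $\langle A,M\rangle\le\sqrt k\|M\|$ on $\mathcal A_k$, and $N\ge p$ then yield

$$\mathrm E\sup_{A\in\mathcal A_k}\sum_i|\langle A,W_i\rangle|\le C\big(n+\sqrt{nkp}\big).\tag{17}$$

### B. Short Trials With Few Useful Patterns

Let $C_1$ be a large constant, and suppose that $T\le C_1$ and $\tau\le C_1\delta_1^2$. Then (13) gives $n\ge cKp/(\varepsilon^2\delta_1^4)$. Keep one sample per trial. For unit $v$,

$$\tfrac13\mathrm E(v^\top x)^4-1=(v^\top Dv)^2+O(\zeta).$$

Estimate the left side by median-of-means on a net of the sphere with small constant mesh. Choose $\tilde D$ so that $(v^\top\tilde Dv)^2$ fits these estimates best in the maximum norm. A quartic form on the sphere is bounded by twice its maximum on such a net, so

$$\sup_{\|v\|=1}\big|v^\top(D-\tilde D)v\cdot v^\top(D+\tilde D)v\big|\le C\sqrt{p/n}\le C\varepsilon\delta_1^2/\sqrt K.$$

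The left side is at least $c\|D-\tilde D\|\,\|D+\tilde D\|$. To see this, restrict to a plane on which both norms are attained, and use compactness and the fact that a product of nonzero binary forms is nonzero. One of the two norms is at least $\|D\|\ge\delta_1/2$. The other therefore satisfies (14).

From now on we exclude this case. Then $T\Psi>C_1\delta_1^2$, and $\tau>C_1\delta_1^2$ if $T=1$.

### C. Finding a Statistic Correlated With the Labels

From the first batch of pairs we construct a symmetric $A$ with

$$\|A\|_F=1,\qquad|\langle A,D\rangle|\ge\alpha_0:=c_1\sqrt\tau,\tag{18}$$

where $c_1\le1$ does not depend on $C_1$. We may assume that $\sum_i|\chi_i|\ge n/2$.

The largest of the three terms in (3) is at least $\Psi/3$. If it is the second, let $k$ be its number of summands, so that $kp\le m\theta_k$. If it is the third, let $k=p$. In both situations (12) gives

$$\theta_k\ge\Psi/3,\qquad n\ge\frac{Kkp}{3(T\theta_k)^2}.\tag{19}$$

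Let $D_k=\max_{A\in\mathcal A_k}\langle A,D\rangle$, which lies between $\sqrt{\theta_k}/2$ and $2\sqrt{\theta_k}$. Let $C_0$ be a large constant.

*Case 1: The second or third term is largest, and $T\theta_k\le C_0$.* Estimate $\mathrm E\langle A,Y\rangle^2$ by median-of-means on a $1/4$-net of $\mathcal A_k$, and select the maximizer. By (19), the estimation errors and $\zeta$ are at most $C\sqrt{kp/n}\le CT\theta_k/\sqrt K$.

The net contains a matrix with $\langle A,D\rangle\ge D_k/2$, because differences of elements of $\mathcal A_k$ have rank at most $2k$. Also, $|\operatorname{tr}(ADAD)|\le4\delta_1^2\le12T\theta_k/C_1$. For large $C_1$ and $K$, (15) shows that the selected matrix has $\langle A,D\rangle^2\ge\theta_k/32$.

*Case 2: The second term is largest, and $T\theta_k>C_0$.* Here (12) also gives $n\ge Kkp/(T\theta_k)$. Maximize $\sum_i|\langle A,Y_i\rangle|$ over $\mathcal A_k$. By (17), for large $C_0$ and $K$ the maximizer satisfies

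$$|\langle A,D\rangle|\ge D_k-C\big(1+\sqrt{kp/n}\big)/\sqrt T\ge\sqrt{\theta_k}/4.$$

*Case 3: The third term is largest, and $T\theta>C_0$.* Put $\Lambda=\sqrt T\|D\|_F\ge\sqrt{C_0}/2$. By (19), $p/\sqrt n\le C\Lambda^2/\sqrt K$. Following the use of Gram matrices with deleted diagonal in [5], maximize

$$H(s)=\sum_{i\ne j}s_is_j\langle Y_i,Y_j\rangle\qquad\text{over }s\in\{\pm1\}^n.$$

We claim that

$$\mathrm E\max_s\Big|\sum_{i\ne j}s_is_j\langle W_i,W_j\rangle\Big|\le C(n^2+n^{3/2}p).\tag{20}$$

The sum over $i\ne j$ is four times the average, over subsets $\mathcal I$ of the indices, of the sum over $i\in\mathcal I$, $j\notin\mathcal I$. Fix $\mathcal I$ and put $V_s=\sum_{i\in\mathcal I}s_iW_i$. Apply symmetrization and contraction to the $W_j$ with $j\notin\mathcal I$, using independent signs $e_j$. This gives

$$\mathrm E\max_s\sum_{j\notin\mathcal I}|\langle V_s,W_j\rangle|\le Cn\,\mathrm E\max_s\|V_s\|_F+C\sum_{i\in\mathcal I}\mathrm E\Big|\Big\langle W_i,\sum_{j\notin\mathcal I}e_jW_j\Big\rangle\Big|.$$

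The first expectation on the right is at most $C(n+\sqrt n\,p)$, by (17) with $k=p$. Each expectation in the last sum is at most $C\sqrt n\,\mathrm E\|W_i\|_F\le C\sqrt n\,p$. This proves (20).

We also have $\sum_i|\langle D,W_i\rangle|\le Cn\|D\|_F$. Hence, uniformly in $s$ and for large $C_0$ and $K$,

$$\Big|H(s)-\Lambda^2\Big(\sum_is_i\chi_i\Big)^2\Big|\le C(n\Lambda^2+n^2\Lambda+n^2+n^{3/2}p)\le\frac{n^2\Lambda^2}{100}.$$

The maximizer therefore has $|\sum_is_i\chi_i|\ge n/3$. The matrix $V=\sum_is_iY_i$ satisfies

$$|\langle V,D\rangle|\ge\frac{n\Lambda^2}{4\sqrt T},\qquad\|V\|_F\le2n\Lambda+C(n+\sqrt n\,p)\le Cn\Lambda^2.$$

Thus $A=V/\|V\|_F$ has $|\langle A,D\rangle|\ge c/\sqrt T$.

*Case 4: The first term is largest.* Take $A=I/\sqrt p$. Since $(\operatorname{tr}\Delta)^2\ge p\Psi/3$, it suffices to show that $|\operatorname{tr}D|\ge|\operatorname{tr}\Delta|/2$. Note that $\operatorname{tr}D=\langle\Delta,\hat\Sigma^{-1}\rangle$.

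If $\theta\le\Psi$, this follows from $|\operatorname{tr}D-\operatorname{tr}\Delta|\le\zeta\sqrt{p\theta}$. Otherwise $m\theta^2/p^2\le\Psi$, which gives $\theta\le2\varepsilon|\operatorname{tr}\Delta|$. Write the samples used for whitening as $(I+z_i\Delta)^{1/2}\xi_{it}$ with standard Gaussian $\xi_{it}$, and let $\hat\Sigma_0$ be the sample covariance of the $\xi_{it}$. Then $\|\hat\Sigma_0^{-1}-I\|\le\zeta$. Summing over each class separately and using $\|(I\pm\Delta)^{1/2}-I\|_F\le\sqrt\theta$, we get $\|\hat\Sigma-\hat\Sigma_0\|_F\le C\sqrt\theta$. Therefore

$$\operatorname{tr}D=(1+O(\zeta))\operatorname{tr}\Delta+\langle\Delta^\circ,\hat\Sigma_0^{-1}\rangle+O(\theta).$$

Given its eigenvalues, $\hat\Sigma_0^{-1}$ is orthogonally invariant. Its traceless part is then isotropic in a space of dimension $p(p+1)/2-1$ and has squared Frobenius norm at most $p\zeta^2$. The middle term is thus $O(\zeta\sqrt\theta)$. Since $\theta\le p\delta_1^2\le3(\operatorname{tr}\Delta)^2$, the claim follows for large $K$ and small $\varepsilon_0$.

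### D. Estimating the Filter

We now fix $A$ and use the second batch of pairs. Put $\alpha=\langle A,D\rangle$. In the analysis we may assume $\alpha\ge\alpha_0$, by exchanging the names of the classes.

*Case 1: $T\ge2$.* Split each trial into two parts of $T_1=\lfloor T/2\rfloor$ samples. Each pair then gives matrices $Y^{(1)},Y^{(2)}$, formed with $T_1$ in place of $T$, which are independent given the labels. Put $\beta=2\sqrt{T_1}\alpha_0\le2$, so that $\beta^2\asymp T\tau$. Let $s_i$ be $\langle A,Y_i^{(1)}\rangle$ clipped to $[-L,L]$, where $L=C/\beta$. Set

$$\tilde D=\sum_is_iY_i^{(2)}=\sqrt{T_1}\Big(\sum_is_i\chi_i\Big)D+\sum_is_iW_i^{(2)}.$$

Clipping is monotone and changes the mean of a variable $\xi$ by at most $\mathrm E\xi^2/L$. Hence $\mu:=\mathrm E\{s_i|\chi_i=2\}\ge\beta-C/L\ge\beta/2$, if the constant in $L$ is large.

By symmetry, the mean of $s_i$ given the labels is $\mu\chi_i/2$. Its conditional variance is at most $C$, so $\mathrm Es_i^2\le C\mu^2/\beta^2$. Since $n\beta^2\ge cK$ by (13), the Chebyshev and Markov inequalities give

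$$\sum_is_i\chi_i\ge n\mu/2,\qquad\|s\|_2\le C\sqrt n\,\mu/\beta.$$

Apply (16) conditionally on the labels and the weights, and divide by $\sqrt{T_1}\sum_is_i\chi_i$. The resulting error in $D$ is at most

$$C\Big(\sqrt{\frac p{N\beta^2}}+\frac p{N\beta^2}\Big).$$

Since $N\beta^2\ge cKm_\varepsilon$ by (13), this proves (14).

*Case 2: $T=1$.* For large $C_1$ we have $\alpha_0\ge20\delta_1$. Define

$$M(D)=\langle A,D\rangle D+2DAD.$$

By (15) and median-of-means, we can estimate $v^\top M(D)v$ on a $1/4$-net of the sphere to within $C(1+\alpha)\sqrt{p/n}$. We can also estimate $\langle A,M(D)\rangle$ to within $C(1+\alpha^2)\sqrt{p/n}$. By (13), $\sqrt{p/n}\le\varepsilon\delta_1\sqrt{\tau/K}$. The two errors are therefore at most $\eta\alpha$ and $\eta\alpha^2/\delta_1$, where $\eta=C\varepsilon\delta_1/\sqrt K$.

Return any symmetric $\tilde D$ with $\|\tilde D\|\le2\delta_1$ and $\tilde\alpha:=\langle A,\tilde D\rangle\ge\alpha_0$ that matches these estimates to within $\eta\tilde\alpha$ and $\eta\tilde\alpha^2/\delta_1$, respectively. The matrix $D$ is one such candidate. The two play symmetric roles below, so assume $\alpha\ge\tilde\alpha$, and put $e=\|D-\tilde D\|$.

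Since $\langle A,M(D)\rangle=\alpha^2+2\operatorname{tr}(ADAD)$, the scalar constraint gives

$$\alpha-\tilde\alpha\le2\eta\alpha/\delta_1+8\delta_1e/\alpha.$$

The constraints on the net give $\|M(D)-M(\tilde D)\|\le4\eta\alpha$. Hence

$$\alpha e\le4\eta\alpha+8\delta_1e+2\delta_1(\alpha-\tilde\alpha)\le8\eta\alpha+\alpha e/2.$$

Thus $e\le16\eta$, which is (14). This completes the proof of Theorem 1. ∎

## Appendix C: Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1:* Parametrize the projections near the dominant one as $y_1+\sum_{j\ge2}t_jy_j$. Their kurtosis is $3(1+q^2)$, where

$$q=\delta_1-\sum_{j\ge2}(\delta_1-\delta_j)t_j^2+O(\|t\|^4).$$

The Hessian at $t=0$ is diagonal, with negative entries $-12\delta_1(\delta_1-\delta_j)$. The sample kurtosis converges near $t=0$ together with its first two derivatives. It therefore has a unique local maximizer $\hat t$ there with probability tending to one, and $\hat t\to0$.

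The $j$th partial derivative of the sample kurtosis at zero is

$$\frac4N\sum(y_1^3-\kappa_1y_1)y_j+o_P(n^{-1/2}),$$

where the sum runs over all samples. Changing the sign of $y_j$ in a single sample preserves the law of the data. The summands are thus uncorrelated across samples and across $j$, even within a trial. The central limit theorem over trials and a Taylor expansion give $\sqrt N\hat t\to\mathcal N(0,\operatorname{diag}(v_j))$, and $\ell^2=\|\hat t\|^2/(1+\|\hat t\|^2)$.

Finally, by (2), the numerator of $v_j$ is of order one and $\delta_1-\delta_j\asymp\delta_1$. ∎

*Proof of Corollary 1:* Condition (2) holds with $\gamma=\min\{1/2,1-3^{-b}\}$. Since $|\operatorname{tr}\Delta|\le\delta_1$, the first term of (3) is negligible. Since $T\Psi\le3$ and $m\Psi(m)\ge p$ for $m\ge m_\varepsilon$, Theorem 1 reduces to

$$n_{\rm uns}(\varepsilon)\asymp T^{-2}\inf_{m\ge m_\varepsilon}m/\Psi(m).$$

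If $b>1/2$, then $\Psi(m)\asymp\delta_1^2$ and the result follows.

If $b<1/2$, then $\theta\asymp\delta_1^2p^{1-2b}$. Write $m=pk^{2b}/\delta_1^2$ with real $k\ge\varepsilon^{-1/b}$. For $k\le p$,

$$\Psi(m)\asymp\delta_1^2\big(k^{1-2b}+k^{2b}p^{1-4b}\big),\qquad\frac m{\Psi(m)}\asymp\frac p{\delta_1^4}\min\{k^{4b-1},p^{4b-1}\}.$$

Values $k>p$ improve on $k=p$ by at most a constant factor, because $\Psi\le3\theta$. Up to constants, the infimum is attained at $k=\varepsilon^{-1/b}$ if $b>1/4$, and at $k=p$ otherwise. ∎
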